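# Characterizing Regret-Preserving Averaging: What Smoothing DiLoCo Buys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Primal Averaging (GPA) was introduced as a smoothed form of single-worker DiLoCo, and it converges around any base optimizer with a regret bound. We ask which other averaging schemes have this property, and whether DiLoCo is one of them. We answer the question for periodic linear wrappers, a class that includes GPA, momentum, sliding windows, Lookahead and DiLoCo. If the inverse of the wrapper satisfies two sign conditions, every regret bound transfers with constant one. Otherwise, some base optimizer with $\mathcal O(\sqrt T)$ regret fails to converge, and even the subgradient method loses its optimal constant. The valid time-invariant wrappers are exactly the renewal sequences, and those with one buffer are exactly GPA. DiLoCo with $H\ge2$ inner steps and momentum $\mu$ is valid for some outer learning rate if and only if $\mu^2H\le1$. It can lose a factor of $H$ around slowly moving base optimizers. Around SGD, with unit outer learning rate, it loses a factor of at most $3$ for every $H$.

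## 1 Introduction

Several recent training algorithms are wrappers. A base optimizer proposes updates, and the wrapper combines them to decide where the next gradient is evaluated. Lookahead (Zhang et al., 2019), single-worker DiLoCo (Douillard et al., 2023; Kallusky et al., 2025) and Schedule-Free (Defazio et al., 2024) all work this way.

Defazio et al. (2025) obtain GPA by substituting an exponential moving average (EMA) for the uniform average in Schedule-Free. They interpret the result as DiLoCo with the outer update spread over all steps, and prove that it inherits the regret bound of an arbitrary base optimizer. This suggests two questions. *Which averages could have been used in place of the EMA? Did DiLoCo have the same guarantee before it was smoothed?*

Our contributions are the following:

- We give a *necessary and sufficient condition* for a periodic linear wrapper to preserve regret guarantees. A wrapper that merely converges around every no-regret base optimizer already does so with the best possible constant.
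- We show that the same condition decides whether the wrapper keeps the *plain subgradient method* asymptotically minimax optimal.
- We identify the valid time-invariant wrappers with *renewal sequences*. This gives guarantees for power-law averages and mixtures of EMAs, excludes every sliding window, and determines when GPA can be stacked on momentum.
- We find the *exact parameter region* in which DiLoCo is valid, and quantify its loss outside that region (Table 1).

| Base optimizer | GPA | Single-worker DiLoCo |
|---|---|---|
| Any with $\mathcal O(\sqrt T)$ regret | $\mathcal O(1/\sqrt T)$ | May not converge |
| The same, with steps of length at most $1/\sqrt T$ | $\mathcal O(1/\sqrt T)$ | $\Theta(H/\sqrt T)$ for large $H$ |
| Tuned SGD (unit outer learning rate) | $1/\sqrt T$ | Between $(1+c)/\sqrt T$ and $3/\sqrt T$ |

**Table 1.** Leading term of the worst-case error after $T$ steps on convex problems with unit gradient and distance bounds, when $\mu^2H>1$. The constant $c>0$ depends on $\mu$ and $H$.

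## 2 Background

We minimize a Lipschitz convex function $F$ with minimizer $x_*$ and minimum $F_*$. At step $t\ge0$, an oracle queried at $y_t$ returns a vector $g_t$ whose conditional mean is a subgradient of $F$ at $y_t$. The base optimizer computes $z_{t+1}$ from $g_0,\dots,g_t$. Its regret is
$$\mathrm{Reg}_T(u)=\sum_{t=0}^{T-1}\langle g_t,z_t-u\rangle .$$
We call it *no-regret* if $z_0=0$, $\|z_t\|\le1$, and $\mathrm{Reg}_T(u)=\mathcal O(\sqrt T)$ uniformly over $\|u\|\le1$ and over all sequences with $\|g_t\|\le1$. We omit weight decay. All our lower bounds use noiseless oracles.

### 2.1 GPA and Single-Worker DiLoCo

GPA has parameters $\mu_x\in[0,1)$ and $\mu_y\in[0,1]$. It starts from $x_0=z_0$ and sets
$$x_t=\mu_xx_{t-1}+(1-\mu_x)z_t,\qquad y_t=\mu_yx_t+(1-\mu_y)z_t .$$
The choice $\mu_y=1$ gives Polyak momentum, and $\mu_x=\mu_y$ gives Nesterov momentum.

DiLoCo has an outer learning rate $\tilde\gamma>0$ and a momentum $\mu\in[0,1)$. In round $r\ge0$ it takes $H$ base steps from the outer weights $X_r$ and reaches a point $v_r$. With $b_{-1}=0$, it then sets
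$$p_r=X_r-v_r,\qquad b_r=\mu b_{r-1}+p_r,\qquad X_{r+1}=X_r-\tilde\gamma(\mu b_r+p_r).\tag{1}$$
Defazio et al. (2025) match the two methods by taking $\mu_y\approx\mu$ and $\mu_x=\mu^{1/H}$.

Khaled et al. (2025) analyze outer momentum around SGD on smooth convex problems, with noise terms that grow with $H$. Agarwala (2026) gives a high-dimensional theory of such methods, and Sharma et al. (2026) characterize their mean-square stability on random quadratics. These analyses fix the base optimizer.

### 2.2 Online-to-Batch Conversion

The classical conversion queries $y_t=z_t$ and returns an average (Cesa-Bianchi et al., 2004). Later conversions also move the query point (Cutkosky, 2019; Defazio et al., 2024, 2025; Pethick et al., 2026). Each of these works shows that a particular family of wrappers is sufficient.

The sign conditions used below have a long history. They define the doubly hyperdominant matrices of Willems and Brockett (1968), which characterize the linear maps that preserve the positivity of all monotone nonlinearities. They also underlie the multipliers of Zames and Falb (1968), used in optimization by Lessard et al. (2016). Our sufficiency proof is this classical inequality applied to the *inverse* of a wrapper. Our Lemma 2 is related to the characterization of Markov potentials by a maximum principle (see Dellacherie et al., 2014).

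At a fixed horizon, exactly optimal subgradient methods are constructed by Drori and Taylor (2020) and classified through their proof multipliers by Zoll and Grimmer (2026; cited from memory). Our converses start from much weaker requirements: asymptotic optimality, or convergence at any rate with any output rule.

## 3 Markov Wrappers

Extend the base iterates by $z_t=z_0$ for $t<0$. A *wrapper* of period $H$ is a lower triangular matrix $K=(K_{ts})_{t,s\in\mathbb Z}$ with $K_{t+H,s+H}=K_{ts}$ and
$$\sum_sK_{ts}=1,\qquad \sum_s(t-s)|K_{ts}|<\infty,\qquad S_{ts}:=\sum_{r=s}^tK_{tr}>0\quad(s\le t).$$
It queries the oracle at
$$y_t=\sum_{s\le t}K_{ts}z_s=z_0+\sum_{s=1}^tS_{ts}(z_s-z_{s-1}).\tag{2}$$
Thus every base update enters later queries with a positive weight that tends to one. The entries of $K$ may be negative. By periodicity, the weights $S_{ts}$ lie between two positive constants.

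Since $K_{tt}>0$, the matrix $K$ has a unique lower triangular inverse $M$. We call $K$ a **Markov wrapper** if
$$\text{(M1)}\quad \lambda_{ts}:=-M_{ts}\ge0\ \text{ for all }s<t,\qquad\qquad \text{(M2)}\quad \kappa_s:=\sum_{t\ge s}M_{ts}\ge0\ \text{ for all }s .$$

**Lemma 1.** *Under (M1), $\sum_{s<t}(t-s)\lambda_{ts}<\infty$, the numbers $\kappa_s$ average to one over a period, and*
$$z_t=y_t+\sum_{s<t}\lambda_{ts}(y_t-y_s).\tag{3}$$

So (M1) says that each query is a convex combination of the current base iterate and *earlier queries*. Condition (M2) limits how heavily any one query is reused. The name comes from reading $\lambda_{ts}$ as the jump rates of a chain that moves backward in time.

**Time-invariant wrappers.** When $H=1$, write $K_{ts}=k_{t-s}$ and $k(\zeta)=\sum_jk_j\zeta^j$. A wrapper with one linear buffer besides $z_t$ has the form
$$k(\zeta)=k_0\,\frac{1-\nu\zeta}{1-\mu_x\zeta}.\tag{4}$$
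GPA has this form with $k_0=1-\mu_x\mu_y$ and $\nu=\mu_x(1-\mu_y)/(1-\mu_x\mu_y)$. We call $(\nu,\mu_x)$ its *interval*.

Recall that $(u_n)$ is a *renewal sequence* if $u_0=1$ and $u_n=\sum_{j=1}^nf_ju_{n-j}$ for some $f_j\ge0$ with $\sum_jf_j\le1$.

**Proposition 1.** *A time-invariant wrapper is Markov if and only if $(k_n/k_0)$ is a renewal sequence. Moreover:*

1. *Every wrapper with a positive log-convex kernel is Markov. This includes finite mixtures of EMAs and $k_j\propto(j+1)^{-a}$ with $a>2$.*
2. *No finitely supported kernel other than the identity is Markov.*
3. *The Markov wrappers of the form (4) are exactly the GPA methods.*
4. *The composition of two nontrivial GPA methods is Markov if and only if their open intervals are disjoint.*

**Stacking on momentum.** Polyak momentum with parameter $\beta$ has interval $(0,\beta)$. Its composition with a nontrivial GPA method is therefore Markov exactly when
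$$\frac1{1-\beta}\le\frac{1-\mu_x\mu_y}{1-\mu_x}.$$
If $\mu_y=\mu_x^H$, the right side equals $1+\mu_x+\dots+\mu_x^H$. Roughly, the effective number of inner steps must exceed the momentum horizon.

### 3.1 Interpreting DiLoCo as a Wrapper

DiLoCo eventually multiplies each inner update by $1/\tau$, where $\tau=(1-\mu)/\tilde\gamma$. We absorb this factor into the base learning rate, so that the inner updates are $\tau(z_{t+1}-z_t)$. Put $Z_r=z_{rH}$, and let $\zeta$ denote a delay of one round. Then (1) becomes
$$y_t=X_r+\tau(z_t-Z_r)\quad(rH\le t<(r+1)H),\qquad X=\frac{(1-\mu)(1+\mu-\mu\zeta)}{1-\mu\zeta}\,Z.\tag{5}$$
An update has weight $\tau$ during its own round and weight $1-\mu^{j+1}$ after $j\ge1$ outer steps. Hence DiLoCo is a wrapper.

**Proposition 2.** *For $H\ge2$, single-worker DiLoCo is Markov if and only if*
$$\frac1{1+\mu}\le\tilde\gamma\le\frac{H(1-\mu)}{H-1}.$$
*This range is nonempty if and only if $\mu^2H\le1$.*

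In particular, DiLoCo with $\mu=0.9$ or $\mu=0.75$ is not Markov for any $H\ge2$. Neither is Lookahead, which has $\mu=0$ and $\tilde\gamma<1$.

**Locating the obstruction.** For $\tilde\gamma=1$, DiLoCo can be written as
$$y_t=\mu v_{r-1}+(1-\mu)z_t,\qquad v_{-1}=z_0.\tag{6}$$
All $H$ queries of a round are anchored at the last point of the previous round. If $v_{r-1}$ is replaced by the *mean* of the previous round's queries, then (M1) holds and every $\kappa_s$ equals one. A two-loop method can therefore be Markov for all $H$ and $\mu$.

## 4 Convergence Theory

**Theorem 1.** *Let $K$ be Markov and let $T$ be a multiple of $H$. Put $\bar y_T=\frac1T\sum_{t=0}^{T-1}\kappa_ty_t$ and $\Lambda=\sum_{s<0\le t}\lambda_{ts}<\infty$. Then, for every base optimizer,*
$$\mathbb E[F(\bar y_T)-F_*]\le\frac{\mathbb E[\mathrm{Reg}_T(x_*)]+\Lambda\,(F(z_0)-F_*)}{T}.$$
*If $K$ is time-invariant, then $\kappa_t=1$ and $\Lambda=\sum_jjk_j$.*

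**Theorem 2.** *If a wrapper $K$ is not Markov, there is a constant $c>0$ with the following properties.*

*(a) There are a deterministic no-regret base optimizer on $\mathbb R^2$ and two convex $1$-Lipschitz functions that produce the same queries, values and gradients forever, although no point is $c$-optimal for both. The functions have Lipschitz gradients and minimizers in the unit ball.*

*(b) For every large $T$, there are a convex $1$-Lipschitz function $F$, a subgradient oracle, and a starting point with $\|z_0-x_*\|=1$ such that, for the base optimizer $z_{t+1}=z_t-\eta g_t$ with any $\eta>0$,*
$$F(x)-F_*\ge\frac{1+c}{\sqrt T}\qquad\text{for all }x\in z_0+\operatorname{span}(g_0,\dots,g_{T-1}).$$

The subgradient method with $\eta=1/\sqrt T$ has regret at most $\sqrt T$, so the two theorems combine as follows.

**Corollary 1.** *On convex $1$-Lipschitz problems with $\|z_0-x_*\|\le1$, the following are equivalent:*

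1. *$K$ is Markov.*
2. *Around every no-regret base optimizer, some output rule has error $\mathcal O(1/\sqrt T)$.*
3. *Around every no-regret base optimizer, some output rule has error tending to zero.*
4. *Around the subgradient method with a tuned constant step, some output in $z_0+\operatorname{span}(g_0,\dots,g_{T-1})$ has worst-case error at most $(1+o(1))/\sqrt T$.*

**Remarks on Theorems 1 and 2.**

- For GPA, $\Lambda=\mu_y\mu_x/(1-\mu_x)$. With $\mu_y=\mu$ and $\mu_x=\mu^{1/H}$, this is at most $\mu H/(1-\mu)$.
- The base optimizer in Theorem 2(a) is adversarial. The wrapper lets it earn linear negative regret in one coordinate, which pays for standing still in the other. This rules out any guarantee based on regret alone, but it does not predict that a particular practical optimizer will fail.
- Theorem 2(b) concerns the standard subgradient method. Its constant $c$ depends on $K$ and may be small.

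### 4.1 The Price of Not Smoothing

The base optimizer in Theorem 2(a) takes steps of constant length. To exclude such behavior, call a base optimizer *$T$-stable* if, for all gradients in the unit ball, it starts at $0$, stays in the unit ball, takes steps of length at most $1/\sqrt T$, and satisfies $\max_{\|u\|\le1}\mathrm{Reg}_T(u)\le13\sqrt T$. Projected online gradient descent with step $1/\sqrt T$ is an example.

**Theorem 3.** *Fix $(\mu,\tilde\gamma)\ne(0,1)$. There are constants $c,C,H_0>0$ such that the following holds for all $H\ge H_0$ and $T\ge H^2$, on convex $1$-Lipschitz problems with $\|x_*\|\le1$ and a noiseless oracle.*

*Around every $T$-stable base optimizer, the mean of DiLoCo's queries has error at most $CH/\sqrt T$. For some $T$-stable base optimizer and some problem, every affine combination of the queries has error at least $cH/\sqrt T$.*

In the same setting, Theorem 1 bounds the error of the matched GPA method by $(13+\mu/(1-\mu))/\sqrt T$. Smoothing therefore gains a factor of order $H$.

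For SGD, the gain is bounded. Equation (6) anchors each round at a last iterate, and last iterates of SGD can be worse than averages by a logarithmic factor (Shamir and Zhang, 2013; Harvey et al., 2019). Nevertheless, no factor of $\log H$ appears.

**Theorem 4.** *Run DiLoCo with $\tilde\gamma=1$ and inner SGD steps of size $\gamma=(1-\mu)\eta$. Suppose that $\mathbb E\|g_t\|^2\le G^2$, and let $D=\|z_0-x_*\|$. For every $H$, every $\mu\in[0,1)$ and every multiple $T$ of $H$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[F(y_t)-F_*]\le\frac{D^2}{2\eta T}+\frac{(1+8\mu)\eta G^2}{2}+\frac{\mu H}{1-\mu}\cdot\frac{F(z_0)-F_*}{T}.$$

With the best $\eta$, the first two terms sum to $\sqrt{1+8\mu}\,GD/\sqrt T\le3GD/\sqrt T$. The bound requires no smoothness and no relation between $\gamma$ and $H$.

## 5 Conclusion

Two sign conditions decide whether a periodic linear wrapper preserves regret guarantees. They show that GPA exhausts the valid time-invariant methods with one buffer, and that DiLoCo with standard momentum is not valid. Smoothing thus provides a guarantee that is independent of the base optimizer, although around SGD at unit outer learning rate it improves only a constant.

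Our converses do not cover nonperiodic wrappers such as Schedule-Free. The sharp constant in Theorem 4 and its extension to other outer learning rates also remain open.

## References

- A. Agarwala. High dimensional theory of two-phase optimizers. arXiv:2603.26954, 2026.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- A. Defazio et al. The road less scheduled. *NeurIPS*, 2024.
- A. Defazio, K. Mishchenko, P. Raman, H.-J. M. Shi, L. Xiao. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131, 2025.
- C. Dellacherie, S. Martínez, J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.
- A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.
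- Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
- D. Kallusky et al. SNOO: Step-$K$ Nesterov outer optimizer. arXiv:2510.15830, 2025.
- T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, 1928.
- A. Khaled et al. Understanding outer optimizers in Local SGD. arXiv:2509.10439, 2025.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- T. Pethick, W. Xie, R. Machacek, V. Cevher. Optimistic dual averaging unifies modern optimizers. arXiv:2605.11172, 2026.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.
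- N. Sharma et al. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623, 2026.
- J. Willems, R. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control*, 1968.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
- M. Zhang, J. Lucas, J. Ba, G. Hinton. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
- A. Zoll, B. Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. Preprint, 2026.

## Appendix A: Proofs

### A.1 Structure of Markov Wrappers

**Proof of Lemma 1.** The identity $MK=I$ gives $M_{tt}=1/K_{tt}$ and
$$\frac{K_{ts}}{K_{tt}}=\sum_{r=s}^{t-1}\lambda_{tr}K_{rs}\qquad(s<t).\tag{7}$$
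Induction on $t-s$ shows that $K\ge0$. Keeping only the term $r=s$ gives $\lambda_{ts}\le K_{ts}/(K_{tt}K_{ss})$, which proves the moment bound.

All sums now converge absolutely, so $M\mathbf 1=MK\mathbf 1=\mathbf 1$ and $My=z$. Together these give (3). By periodicity, the column sums of $M$ over one period have the same total as its row sums, namely $H$. ∎

**Proof of Proposition 1.** Define $f_j=k_0\lambda_{t,t-j}$, so that $k_0/k(\zeta)=1-\sum_jf_j\zeta^j$. Then (7) is the renewal equation, and (M1) says that $f_j\ge0$. In that case Lemma 1 gives $\sum_jf_j=1-k_0$ and $\kappa_s=1$, so (M2) is automatic.

1. Kaluza (1928) proved that if $k_j>0$ and $k_j^2\le k_{j-1}k_{j+1}$ for all $j\ge1$, with $k_0>0$, then every nonconstant coefficient of $1/k(\zeta)$ is nonpositive. The listed kernels are log-convex.

2. If some $f_j>0$, then $k_{nj}\ge k_0f_j^n>0$ for all $n$.

3. For (4), $f_j=(\mu_x-\nu)\nu^{j-1}$. These numbers are all nonnegative exactly when $\nu=\mu_x$, which is the identity, or $0\le\nu<\mu_x$. In the second case summability forces $\mu_x<1$. As $\mu_y$ ranges over $[0,1]$, the value of $\nu$ for GPA ranges over $[0,\mu_x]$.

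4. Let the intervals be $(\nu_1,\mu_1)$ and $(\nu_2,\mu_2)$ with $\nu_1\le\nu_2$, and put $a_i=\mu_i-\nu_i>0$. Multiplying the two reciprocal series gives
$$f_j=a_1\nu_1^{j-1}+a_2\nu_2^{j-1}-a_1a_2\sum_{i=0}^{j-2}\nu_1^i\nu_2^{j-2-i}.$$
If $\nu_1=\nu_2$, the intervals overlap. Then $f_2<0$ when the common value is zero, and $f_j<0$ for large $j$ otherwise. If $\nu_1<\nu_2$, then
$$(\nu_2-\nu_1)f_j=a_2(\nu_2-\mu_1)\nu_2^{j-1}+a_1(\mu_2-\nu_1)\nu_1^{j-1}.$$
This is nonnegative for all $j$ exactly when $\mu_1\le\nu_2$. ∎

**Proof of Proposition 2.** The map from $Z$ to $X$ in (5) is GPA with $\mu_x=\mu_y=\mu$. By Proposition 1,
$$Z_r=\frac{X_r}{1-\mu^2}-\sum_{j\ge1}\lambda_jX_{r-j},\qquad\lambda_j\ge0,$$
where the coefficients on the right sum to one. Since $X_r=y_{rH}$, this is row $rH$ of $M$. The other $H-1$ rows of the round are
$$z_t=y_t/\tau+Z_r-X_r/\tau .$$
The only off-diagonal entry that can be positive is the coefficient of $X_r$ in these rows. Hence (M1) is equivalent to $1/(1-\mu^2)\le1/\tau$.

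The column of $X_r$ sums to $H-(H-1)/\tau$, and every other column sums to $1/\tau$. Hence (M2) is equivalent to $1/\tau\le H/(H-1)$. Substituting $1/\tau=\tilde\gamma/(1-\mu)$ proves both claims. ∎

**Derivation of (6).** For $\tilde\gamma=1$, induction in (1) gives $b_r=v_{r-1}-v_r$ and $X_{r+1}=v_r+\mu(v_r-v_{r-1})$. Equation (6) holds in round $0$. If it holds in round $r$, then $v_r=\mu v_{r-1}+(1-\mu)Z_{r+1}$. Therefore $X_{r+1}=\mu v_r+(1-\mu)Z_{r+1}$, and it holds in round $r+1$.

### A.2 Sufficiency

**Proof of Theorem 1.** Put $\delta_t=\mathbb E[F(y_t)-F_*]\ge0$. For $t\le0$, this equals $F(z_0)-F_*$. By (3) and convexity,
$$\mathbb E\langle g_t,z_t-x_*\rangle\ge\delta_t+\sum_{s<t}\lambda_{ts}(\delta_t-\delta_s)=\sum_sM_{ts}\delta_s .$$
Sum over $0\le t<T$. For $0\le s<T$, the coefficient of $\delta_s$ is $\sum_{t=s}^{T-1}M_{ts}\ge\kappa_s$. The terms with $s<0$ contribute at least $-\Lambda\delta_0$. Thus
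$$\sum_{s=0}^{T-1}\kappa_s\delta_s\le\mathbb E[\mathrm{Reg}_T(x_*)]+\Lambda\delta_0 .$$
The weights $\kappa_s/T$ are nonnegative and sum to one, so Jensen's inequality gives the bound.

In the time-invariant case, $\Lambda=\sum_jj\lambda_j$ with $\lambda_j=\lambda_{t,t-j}$. Differentiating $k(\zeta)\big(1+\sum_j\lambda_j(1-\zeta^j)\big)=1$ at $\zeta=1$ shows that this equals $\sum_jjk_j$. ∎

### A.3 Failure of Convergence

In this subsection, $N$ is always a multiple of $H$. The wrapper acts on $N$-periodic scalar sequences through the $N\times N$ matrix $K^{(N)}_{ts}=\sum_jK_{t,s+jN}$.

Call an $N$-periodic sequence $w$, with mean $\bar w$, *profitable* if there is a threshold $\theta$, different from every entry of $Kw$, such that
$$\sum_{t\in A}(w_t-\bar w)<0,\qquad A=\{t\in\mathbb Z/N\mathbb Z:(Kw)_t>\theta\}.$$

**Lemma 2.** *A wrapper with no profitable sequence is Markov.*

**Proof.** *Step 1: $K^{(N)}$ is invertible for large $N$.* Any two distinct residues can be labeled $t,t'$ so that $(t'-t)\bmod N\ge N/2$. Then $K^{(N)}_{t't}=o(1)$ and $K^{(N)}_{tt}=K_{tt}+o(1)$, uniformly in the pair. Hence the rows of $K^{(N)}$ are distinct for large $N$, and some $w$ has an image with distinct entries.

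Suppose that $K^{(N)}n=0$. All sequences $w+\alpha n$ with $\alpha\in\mathbb R$ have the same image, and none is profitable. Therefore $\sum_{t\in A}(n_t-\bar n)=0$ for every superlevel set $A$ of that image. These sets grow one element at a time, so $n$ is constant. Since $K\mathbf 1=\mathbf 1$, we get $n=0$.

*Step 2: a bound on the inverse.* Let $Q=(K^{(N)})^{-1}$, and let $q_s$ be its column sums. The vector $q$ is $H$-periodic, because $Q$ commutes with the shift by $H$. It is the unique $H$-periodic solution of $q^\top K=\mathbf 1^\top$, so it does not depend on $N$.

For $t\ne s$, take $w=Q(\varepsilon e_t-e_s)$ and $\theta=\varepsilon/2$. Then $A=\{t\}$, so $w_t\ge\bar w$. Letting $\varepsilon\downarrow0$ gives
$$Q_{ts}\le q_s/N\qquad(t\ne s).\tag{8}$$

*Step 3: passage to the limit.* Fix $t$. Regard row $t$ of $Q$ as a sequence $m^N$ on $\mathbb Z$ supported in $(t-N/2,t+N/2]$. Its entries sum to one, so (8) yields
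$$\|m^N\|_1\le2|m^N_t|+2\max_s|q_s|+1 .$$
Each fixed column of $K^{(N)}$, placed on the same window, converges in $\ell_1$ to the corresponding column of $K$. We may therefore pass to bounded pointwise limits in $QK^{(N)}=I$.

Suppose that $|m^N_t|$ is unbounded. A subsequence of $m^N/m^N_t$ then converges pointwise to some $m\in\ell_1$ with $m_t=1$ and $mK=0$. By Step 1, $m$ annihilates every $N$-periodic sequence for large $N$. In particular $\sum_jm_{t+jN}=0$, which is impossible because this sum tends to one.

So a subsequence of $m^N$ converges pointwise to some $m\in\ell_1$ with $mK=e_t^\top$. By (8), $m_s\le0$ for $s\ne t$. Choose such rows for one period and extend them periodically. We obtain a matrix $M'$ with summable rows, nonpositive off-diagonal entries, and $M'K=I$.

*Step 4: the sign conditions.* We have $M'\mathbf 1=M'K\mathbf 1=\mathbf 1$. Hence $M'=\Delta(I-P)$, where $\Delta$ is the diagonal of $M'$, with entries at least one, and $P\ge0$ has row sums uniformly below one. The Neumann series gives
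$$K=\sum_{n\ge0}P^n\Delta^{-1}\ge P\Delta^{-1}\ge 0$$
entrywise. Since $K$ is lower triangular, so is $P$. Thus $M'=M$, and (M1) holds.

It follows that $Q$ is the periodization of $M$ and that $q=\kappa$. Summing (8) over the residues $t$ with $(t-s)\bmod N\ge N/2$ gives
$$\frac{\lfloor N/2\rfloor}{N}\,\kappa_s\ge-\sum_{t\ge s+N/2}\lambda_{ts}.$$
The right side tends to zero, which proves (M2). ∎

**Proof of Theorem 2(a).** By Lemma 2, there is a profitable sequence $w$. After shifting and scaling it, we may assume that $\theta=0$ and $|w_t|\le1$. Put $\pi=|A|/N\in(0,1)$ and $h_t=\mathbf 1_A(t)-\pi$. Over one period,
$$\sum_th_t=0,\qquad\sum_th_tw_t=-\sigma N\quad\text{for some }\sigma\in(0,1].$$

Let $\delta=\frac12\min_t|(Kw)_t|>0$. Choose a convex function $\varphi$ with Lipschitz derivative such that $\varphi'=-\pi$ on $(-\infty,-\delta]$, $\varphi'(0)=0$, and $\varphi'=1-\pi$ on $[\delta,\infty)$. For $j\in\{1,2\}$, let $\psi_j(0)=0$, and let $\psi_j'(x)$ be $4(x-j/2)$ clipped to $[-1,1]$. Define
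$$F_j(x_1,x_2)=\tfrac12\big(\varphi(x_1)+\sigma\psi_j(x_2)\big).$$
These functions have the required regularity. They are coercive and have the distinct unique minimizers $(0,j/2)$. So for some $c>0$, no point is $c$-optimal for both.

Consider the scripted iterates $z_0=0$ and $z_t=(w_t,0)$ for $t\ge1$. Every query has second coordinate zero, where $F_1$ and $F_2$ have the same values and gradients. The first coordinate of $y_t$ is $(Kw)_t+o(1)$. Hence $g_t=\frac12(h_t,-\sigma)$ for all large $t$. Uniformly in $T$ and $\|u\|\le1$,
$$\mathrm{Reg}_T(u)=\tfrac12(-\sigma T+\sigma u_2T)+\mathcal O(1)\le\mathcal O(1).$$

The base optimizer follows this script as long as it receives these gradients. After the first discrepancy, it switches to projected online gradient descent, whose regret is $\mathcal O(\sqrt T)$ (Zinkevich, 2003). It is therefore no-regret on every gradient sequence, and it never switches on $F_1$ or $F_2$. ∎

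### A.4 Loss of the Optimal Constant

**Proof of Theorem 2(b).** We perturb the orthogonal-gradient construction of Nemirovski and Yudin (1983).

*Test sequences.* We first find an integer $J$ and scalar sequences $h^t$, for $t\ge0$, supported in $[\max(1,t-J),t]$. With $w^t=Mh^t$, they will satisfy
$$h^t_t\ge0,\qquad h^{t'}_t\le h^t_t\ \ (t'>t),\qquad \sum_{t=0}^{T-1}w^t_t\le-\sigma T\tag{9}$$
for some $\sigma>0$ and all large $T$.

- If (M1) fails, choose $t_0$ and $J\ge1$ with $M_{t_0,t_0-J}>0$. Let $h^t=-e_{t-J}$ when $t>J$ and $t\equiv t_0\pmod H$, and let $h^t=0$ otherwise. Each nonzero $h^t$ contributes $w^t_t=-M_{t_0,t_0-J}$.
- Otherwise (M2) fails. Choose $s_0$ and $J$ with $\sum_{t=s_0}^{s_0+J}M_{ts_0}<0$. Let $h^t$ be the indicator of the indices $s\equiv s_0\pmod H$ in $[\max(1,t-J),t]$. Then $\sum_{t=0}^{T-1}w^t_t=\frac TH\sum_{t=s_0}^{s_0+J}M_{ts_0}+\mathcal O(1)$.

In both cases (9) holds, and $w^t_s=0$ for $s<\max(1,t-J)$.

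*The function.* Let $E$ be the symmetric $T\times T$ matrix with zero diagonal and
$$E_{ts}=w^t_s-w^t_{s+1}\qquad(0\le s<t<T).$$
It is banded and has bounded entries, so its absolute row sums are at most a constant $B$ independent of $T$. Also, $\mathbf 1^\top E\mathbf 1=-2\sum_tw^t_t\ge2\sigma T$.

Fix $\varepsilon>0$ such that $\varepsilon B\le\frac12$, $2\varepsilon B^2\le\sigma$ and $\varepsilon B\sup S<\inf S$, where $S$ ranges over the weights in (2). Then $\Gamma=I+\varepsilon E$ is positive definite, and
$$\mathbf 1^\top\Gamma^{-1}\mathbf 1\le T-2\varepsilon\sigma T+2\varepsilon^2B^2T\le(1-\varepsilon\sigma)T .$$

Choose unit vectors $g_0,\dots,g_{T-1}\in\mathbb R^{T+1}$ with Gram matrix $\Gamma$, and a unit vector $g_T$ orthogonal to them. Let $z_0$ be the unit vector that has the same positive inner product $a$ with all of $g_0,\dots,g_T$. Then
$$a=(\mathbf 1^\top\Gamma^{-1}\mathbf 1+1)^{-1/2}\ge\frac{1+c}{\sqrt T}$$
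for some $c>0$ and all large $T$. Define
$$F(x)=\max\{0,\langle g_0,x\rangle,\dots,\langle g_T,x\rangle\},\qquad x_*=0 .$$
Wherever $F>0$, the oracle returns the active $g_i$ of smallest index.

*The trajectory.* Suppose that the oracle has returned $g_0,\dots,g_{t-1}$ in order, where $t<T$. For $t\le i<T$ and $s\le t$, telescoping gives $\langle g_i,z_s\rangle=a+\eta\varepsilon w^i_s$. Since $Kw^i=h^i$,
$$\langle g_i,y_t\rangle=a+\eta\varepsilon h^i_t .$$
For $i<t$, equation (2) gives
$$\langle g_i,y_t\rangle=a-\eta\sum_{s=0}^{t-1}S_{t,s+1}\Gamma_{is}\le a-\eta(\inf S-\varepsilon B\sup S)<a .$$
Finally, $\langle g_T,y_t\rangle=a$. By (9), the smallest active index at $y_t$ is $t$, which completes the induction.

Every $x\in z_0+\operatorname{span}(g_0,\dots,g_{T-1})$ satisfies $F(x)\ge\langle g_T,x\rangle=a$. ∎

### A.5 DiLoCo Around Stable Base Optimizers

**Proof of Theorem 3.** For the upper bound, (2) and the weights listed after (5) give
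$$\|y_t-z_t\|\le\frac{H}{\sqrt T}\Big(|1-\tau|+\frac{\mu^2}{1-\mu}\Big).$$
Now average the inequality $F(y_t)-F_*\le\langle g_t,z_t-x_*\rangle+\|y_t-z_t\|$ over $t$.

For the lower bound, put
$$b=|1-\tilde\gamma(1+\mu)|+\mu|\tilde\gamma-1|,\qquad\theta=\frac{b}{40(1+b)},\qquad\alpha=\frac{\theta H}{2(1+b)\sqrt T}.$$
Here $b>0$ because $(\mu,\tilde\gamma)\ne(0,1)$. Assume that $H\ge1/\theta$, and let $n=\lceil\theta H\rceil\le2\theta H$.

We first script one coordinate. Let $U_r=\alpha\sin(\pi r/2)$ for $r\ge0$ and $U_{-1}=0$, and prescribe $Z_r=U_r-\mu U_{r-1}$. By (5), the queries in round $r$ are $y_t=\tau(z_t-W_r)$, where
$$W_r=Z_r-X_r/\tau=\big(1-\tilde\gamma(1+\mu)\big)U_r+\mu(\tilde\gamma-1)U_{r-1}.$$
For $r\ge1$, we have $|W_r|+|W_{r+1}|=b\alpha$.

During round $r$, the script moves linearly from $Z_r$ to $W_r/2$ in $n$ steps, waits there, and moves linearly to $Z_{r+1}$ in the last $n$ steps. It satisfies $|z_t|\le(1+b)\alpha\le1$, and its steps have length at most $2(1+b)\alpha/n\le1/\sqrt T$.

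While it waits, $\operatorname{sign}(y_t)z_t=-|W_r|/2$, with the convention $\operatorname{sign}(0)=0$. Over two consecutive rounds after round $0$,
$$\sum_t\operatorname{sign}(y_t)z_t\le-\frac{(H-2n)b\alpha}{2}+4n(1+b)\alpha\le-2H\sigma,\qquad\sigma:=\frac{b\alpha}8 .$$
After round $0$, a shift by two rounds negates both the script and the queries. So $\operatorname{sign}(y_t)$ sums to zero over four consecutive rounds.

Take $F(x_1,x_2)=\frac12(|x_1|+\sigma|x_2-1|)$. Run the script in the first coordinate and keep the second at zero. Each complete block of four rounds after round $0$ has nonpositive regret against every $\|u\|\le1$. At most $5H$ steps of any initial segment lie outside these blocks, so its regret is at most $10H\le10\sqrt T$.

At the first unexpected gradient, the base optimizer continues from its current point by projected gradient descent with step $1/\sqrt T$. This adds at most $\frac52\sqrt T$ to the regret, so the base optimizer is $T$-stable. On $F$ it never switches. Every affine combination of the queries has $x_2=0$, and hence has error at least $\sigma/2=cH/\sqrt T$. ∎

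### A.6 DiLoCo Around SGD

**Proof of Theorem 4.** Normalize $F_*=0$. For $H=1$, the method is GPA and Theorem 1 applies. Assume that $H\ge2$.

Let $\ell_t(x)=F(y_t)+\langle g_t,x-y_t\rangle$. If $x$ is determined before $g_t$ is drawn, then $\mathbb E\ell_t(x)\le\mathbb EF(x)$. Write $A_r$ for the sum of $\mathbb EF(y_t)$ over round $r$, and $L_r$ for the sum of $\mathbb E\ell_t(v_{r-1})$ over that round.

By (6), $z_t=y_t+\frac\mu{1-\mu}(y_t-v_{r-1})$, where $z_t$ follows SGD with step $\eta$. With $R=T/H$, the standard regret bound gives
$$\sum_{r=0}^{R-1}A_r\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2+\frac\mu{1-\mu}\sum_{r=0}^{R-1}(L_r-A_r).\tag{10}$$
It remains to bound $L_{r+1}$ in terms of $A_r$. We do this by comparing the early steps of round $r+1$ with short suffix averages of round $r$, and the later steps with longer ones.

*Step 1: suffix averages.* Fix $r$ and put $v=v_r$. For $1\le u\le H$, let $\hat y_u=y_{(r+1)H-u}$, and define
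$$m_u=\frac1u\sum_{j=1}^u\hat y_j,\qquad\Phi_u=\frac1u\sum_{j=1}^u\mathbb EF(\hat y_j),\qquad d_u=\mathbb E\|\hat y_u-v\|^2 .$$
As in Shamir and Zhang (2013), apply the SGD inequality to the last $u$ steps with comparator $\hat y_u$. Retaining the distance term gives
$$d_u\le2\gamma u\big(\mathbb EF(\hat y_u)-\Phi_u\big)+u\gamma^2G^2 .$$
For $u\ge2$, we have $\mathbb EF(\hat y_u)-\Phi_u=(u-1)(\Phi_u-\Phi_{u-1})$. Therefore
$$\Phi_{u-1}-\Phi_u\le\frac{\gamma G^2}{2(u-1)}-\frac{d_u}{2\gamma u(u-1)}.\tag{11}$$

*Step 2: moving comparators.* For $2\le u\le H$ and $0\le i<H$, define
$$I_u=\big[4\sqrt{H(u-1)},\,4\sqrt{Hu}\big),\qquad\alpha_u(i)=\frac{|I_u\cap[0,i+1)|}{|I_u|},\qquad c_i=m_1+\sum_{u=2}^H\alpha_u(i)(m_u-m_{u-1}).$$
Since $\alpha_u(i)\in[0,1]$ is nonincreasing in $u$, each $c_i$ is a convex combination of the $m_u$. Jensen's inequality yields
$$\sum_{i=0}^{H-1}\mathbb EF(c_i)\le A_r+\sum_{u=2}^Hw_u(\Phi_{u-1}-\Phi_u),\qquad w_u=\sum_{i=0}^{H-1}(1-\alpha_u(i)).$$
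The weight $w_u$ is the mean of $\min(\lfloor\xi\rfloor,H)$ over $\xi\in I_u$. Hence
$$\omega_u:=\min\big(H,3\sqrt{H(u-1)}\big)\le w_u\le\min\big(H,\sqrt{32H(u-1)}\big).$$
An integral comparison gives $\sum_{u=2}^Hw_u/(u-1)\le(2+\ln32)H\le\frac{11}2H$.

Set $\rho_u=\omega_u/(u(u-1))$ for $u\ge2$, and $\rho_1=\rho_2$. This sequence is nonincreasing and lies in $[1/H,H/2]$. Define $V_r=\sum_{u=1}^H\rho_ud_u$. Using (11) and $d_1\le\gamma^2G^2$, we obtain
$$0\le\sum_{i=0}^{H-1}\mathbb EF(c_i)\le A_r-\frac{V_r}{2\gamma}+3H\gamma G^2.\tag{12}$$

*Step 3: the error from changing the comparator.* Denote the queries, gradients and end point of round $r+1$ by $y_i'$, $g_i'$ and $v'$. Put $y_i'=v'$ for $i\ge H$. Each $c_i$ is determined by round $r$, so
$$L_{r+1}\le\sum_{i=0}^{H-1}\mathbb EF(c_i)+\sum_{i=0}^{H-1}\mathbb E\langle g_i',v-m_1\rangle+\frac1\gamma\sum_{u=2}^H\mathbb E\langle q_u,m_{u-1}-m_u\rangle,\tag{13}$$
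where
$$q_u=\gamma\sum_{i=0}^{H-1}\alpha_u(i)g_i'=\frac1{|I_u|}\int_{I_u}\big(y'_{\lfloor\xi\rfloor}-v'\big)\,d\xi .$$
The vector $v-m_1$ is a single SGD step, so the second sum in (13) is at most $H\gamma G^2$.

If $4\sqrt{H(u-1)}\ge H$, then $q_u=0$. Otherwise, $H/|I_u|=\sqrt H(\sqrt u+\sqrt{u-1})/4\le\omega_u/4$. In both cases, Young's inequality gives
$$\langle q_u,m_{u-1}-m_u\rangle\le\frac{|I_u|}{4H}\|q_u\|^2+\frac{\omega_u}4\|m_u-m_{u-1}\|^2 .$$
The intervals $I_u$ are disjoint, so Jensen's inequality and $\rho_u\ge1/H$ give
$$\sum_{u=2}^H\frac{|I_u|}{H}\,\mathbb E\|q_u\|^2\le\frac1H\sum_{i=0}^{H-1}\mathbb E\|y_i'-v'\|^2\le V_{r+1}.$$
For every $n\le H$, the update formula for a sample variance gives
$$\sum_{u=2}^nu(u-1)\|m_u-m_{u-1}\|^2=\sum_{u=1}^n\|\hat y_u-m_n\|^2\le\sum_{u=1}^n\|\hat y_u-v\|^2 .$$
Summation by parts against the nonincreasing weights $\rho_u$ shows that $\sum_u\omega_u\mathbb E\|m_u-m_{u-1}\|^2\le V_r$. Substituting these bounds and (12) into (13), we get
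$$L_{r+1}\le A_r+\frac{V_{r+1}-V_r}{4\gamma}+4H\gamma G^2 .$$

*Step 4: summation.* We have $L_0\le HF(z_0)$ and $V_0\ge0$. For the last round, (12) gives $V_{R-1}/(4\gamma)\le A_{R-1}+3H\gamma G^2$. Telescoping therefore yields
$$\sum_{r=0}^{R-1}(L_r-A_r)\le HF(z_0)+4T\gamma G^2 .$$
Insert this into (10), use $\gamma=(1-\mu)\eta$, and divide by $T$. ∎
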